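# The Cost of Closing the Duality Gap in Linear Vector Optimization

Claude

*Autonomous unpublished manuscript*

We study how large a dual must be to prove that a solution of a linear vector optimization problem is complete. The data are rational, the $p$ objectives are ordered componentwise, and the upper image has a vertex. If the upper image has $F$ facets, then $F$ scalar duals suffice. We show that every such upper image has a formulation, only polynomially longer than the given one, for which this is essentially optimal: the set-valued Lagrange dual needs $F/p$ multipliers, and every dual that is jointly linear in the objective matrix and the dual variables needs $F^{1-o(1)}$ inequalities.

For fixed $p\ge2$ and solutions with $N$ elements, the worst-case exponent of $N$ is $\lfloor p/2\rfloor$ for both kinds of dual. For odd $p$ it is attained at $b=0$. For nondegenerate right-hand sides, both sizes are at most linear in $N$. Under the nondeterministic strong exponential time hypothesis, the same exponent is necessary for verifying certificates of any kind when $p\ge4$.

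*Keywords:* Linear multicriteria optimization, set-valued duality, degeneracy, extended formulations

*Mathematics Subject Classification:* 90C29, 90C46, 90C05, 90C60

## 1. Introduction

A scalar linear program comes with a short proof of optimality. Its dual is a linear program of the same size, and one dual vector shows that the solution at hand cannot be improved. With several objectives, a solution is a list of efficient vertices and directions, and one has to prove that nothing is missing from it. A theory as good as the scalar one would do this with a dual that is not much larger than the list.

Hamel, Heyde, Löhne, Tammer and Winkler [13] removed the gap that Isermann's theory [15] has at $b=0$. Their dual variables are matrices, and the value of a matrix is the efficient set of a translated cone. One multiplier can therefore account for many facets of the upper image. The later duals of Boţ/Grad/Wanka [6] and Heyde/Löhne [14] use weighted sums, and a solution of the geometric dual in [14] has one element for each facet. With $p$ objectives and $N$ vertices, the number of facets can be of order $N^{\lfloor p/2\rfloor}$. This raises the question whether the set-valued dual, or any other, can always be made essentially smaller than one scalar dual per facet.

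The closest earlier results concern computation. In variable dimension, it is coNP-complete to decide whether a list of points spans a given projection of a polytope; see Freund/Orlin [12] and Tiwary [23]. For fixed $p$, the efficient vertices can be found in output-polynomial time; see Bökler/Mutzel [5]. Degeneracy defeats several classes of convex hull algorithms [2], while vertex lists of simple polytopes have efficiently checkable certificates [1]. These results do not give lower bounds for general duals with a fixed number of objectives.

In this paper we answer the question. For nondegenerate $b$, the dual of [13] needs only one multiplier per vertex (Proposition 3.4). Without nondegeneracy, scalarizing facet by facet is essentially optimal for a suitable formulation of *every* rational upper image with a vertex (Theorem 3.5). This holds unconditionally, both for the dual of [13] and for all linear duals in the sense of Definition 3.2. It follows that, for fixed $p$, duals of these kinds whose size is linear in $N$ and polynomial in the input length always exist if and only if $p\le3$. Theorem 3.11 extends the lower bound to arbitrary certificates under a complexity hypothesis.

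The main tool is a reformulation in which every facet carries a binary label, computed from its normal by an arbitrary small circuit. The label is forced into every multiplier that certifies the facet, and it can be probed by changing the objective matrix.

## 2. Notation and auxiliary results

### 2.1. Notation

We write $[w]=\{1,\dots,w\}$, and $e$ is the all-ones vector of the appropriate dimension. Logarithms are to base 2. The convex cone generated by a set $M$ is $\operatorname{cone}M$, with $\operatorname{cone}\emptyset=\{0\}$. The recession cone of $M$ is $0^+M$, and the dual of a cone $\Gamma$ is $\Gamma^*$. For an ordering cone $K$,
$$\operatorname{Eff}[M;K]=\{y\in M:\ (y-K)\cap M=\{y\}\}.$$
Standard facts on polyhedra and encoding lengths are taken from Schrijver [22].

### 2.2. Solutions of linear vector optimization problems

Let $\mathcal X=\{x\in\mathbb R^n_+:Ax=b\}$. We consider the problem
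$$\operatorname{Eff}[C(\mathcal X);K].\tag{P}$$
Its *upper image* is $\mathcal P=C(\mathcal X)+K$, which has the same efficient points as $C(\mathcal X)$.

**Standing assumptions:**

- $A\in\mathbb Q^{m\times n}$, $b\in\mathbb Q^m$ and $C\in\mathbb Q^{p\times n}$ have total encoding length $\ell$;
- $K=\mathbb R^p_+$;
- $\mathcal P$ has a vertex.

A *solution* is a pair $S=(S_0,S_1)$ of finite sets $S_0\subset\mathcal X$ and $S_1\subset0^+\mathcal X$ with
$$\mathcal P=\operatorname{conv}C(S_0)+\operatorname{cone}C(S_1)+K.\tag{1}$$
We denote by $N$ the least possible value of $|S_0|+|S_1|$. It counts the vertices of $\mathcal P$ and its extreme directions outside $K$, so it depends only on $\mathcal P$. This is the solution concept of Löhne [20], except that we do not require the elements to be efficient. In a smallest solution they are efficient automatically.

The polyhedron $\mathcal P$ has full dimension. We write its facet inequalities as
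$$\gamma_\phi^Ty\ge\beta_\phi,\qquad \gamma_\phi\ge0,\quad e^T\gamma_\phi=1\qquad(\phi\in[F]),$$
and fix a point $y_\phi$ in the relative interior of each facet. The normals $\gamma_\phi$ are distinct. The homogenization of $\mathcal P$ is a cone over a $p$-polytope with at most $N+p$ vertices. For fixed $p$, the upper bound theorem [21] therefore gives
$$F=O(N^{\lfloor p/2\rfloor}).\tag{2}$$

By scalar duality, the inequalities $\gamma^Ty\ge\beta$ valid for $\mathcal P$ form the cone
$$\mathcal D=\{(\gamma,\beta):\ \gamma\ge0,\ \exists v:\ A^Tv\le C^T\gamma,\ \beta\le b^Tv\}.\tag{3}$$
For $d=(\gamma,\beta)$ put $\sigma(d)=e^T\gamma$, and let $d_\phi=(\gamma_\phi,\beta_\phi)$. A valid inequality that is tight at $y_\phi$ is tight on the whole facet. Hence
$$d=(\gamma,\beta)\in\mathcal D,\quad \gamma^Ty_\phi=\beta\quad\Longrightarrow\quad d=\sigma(d)\,d_\phi.\tag{4}$$

### 2.3. Rectangle lemma

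We need a bound for a lopsided version of unique disjointness. Related estimates are due to Lee/Raghavendra/Steurer [19], Section 7, and Kwan/Sauermann/Zhao [18], Section 3. We prove the form needed here by the conditioning argument of Bar-Yossef et al. [4], which Braun/Pokutta [7] applied to extended formulations.

Let $g\ge2$ and $h\ge1$ be integers and $w=2^g$. Consider words $a\in[w]^h$ and tuples $T=(T_1,\dots,T_h)$ of sets $T_i\subset[w]$ with $|T_i|=w/2$. Let $|a\cap T|$ be the number of indices $i$ with $a_i\in T_i$. Let $\Omega$ be the set of pairs with $|a\cap T|=0$. A *rectangle* is the product of a set of words and a set of tuples.

**Lemma 2.1.** *If a rectangle $\mathcal R$ contains no pair with $|a\cap T|=1$, then*
$$|\mathcal R\cap\Omega|\le(4g/w)^h\,|\Omega|.$$

**Proof.** We have $|\Omega|=\omega^h$, where
$$\omega=w\binom{w-1}{w/2}=\frac w2\binom{w}{w/2}.$$
Assume $\mathcal R\cap\Omega\neq\emptyset$ and let $(a,T)$ be uniformly distributed on this set. For $I\subset[h]$, let $W_I$ be the list whose $j$-th entry is $a_j$ if $j\in I$ and $T_j$ otherwise. Let $W_I^i$ be this list without its $i$-th entry. Let $B$ be the set of values that $a_i$ can take given $W_I^i$, and put $t=|B|$. For each $i$, the random variables $B$ and $t$ depend on $I$ only through $I\setminus\{i\}$.

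We claim that $B\cap T_i=\emptyset$. Suppose $(a',T')\in\mathcal R\cap\Omega$ has the same list $W_I^i$ as $(a,T)$. Then $(a',T)\in\mathcal R$. For $j\ne i$ we have $a'_j=a_j$ or $T'_j=T_j$, so $a'_j\notin T_j$. The hypothesis now gives $a'_i\notin T_i$, which proves the claim.

Write $H$ for Shannon entropy. For $i\notin I$,
$$H(T_i)+H(a_i\mid W_I)\le\log\binom w{w/2}+\mathbb E\log t=\log\omega-\mathbb E\log\frac{w}{2t}.$$
For $i\in I$, the claim gives
$$H(a_i)+H(T_i\mid W_I)\le\log w+\mathbb E\log\binom{w-t}{w/2}\le\log\omega-\mathbb E(t-1).$$
The last step uses $\binom{j-1}{w/2}\le\frac12\binom j{w/2}$ for $j\le w$. By the chain rule and subadditivity, $\log|\mathcal R\cap\Omega|=H(a,T)$ is at most the sum of the left-hand sides over all $i$.

Now put each index into $I$ independently with probability $1/g$, and take expectations. For each $i$, the amount subtracted from $\log\omega$ is an average of numbers
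$$\Bigl(1-\frac1g\Bigr)\log\frac w{2t}+\frac{t-1}g\ \ge\ g-2-\log t+\frac tg\ \ge\ g-2-\log g.$$
Here we used $t\ge1$ and $\log(t/g)\le t/g$. The last expression equals $\log(w/(4g))$. □

## 3. The size of duals in linear vector optimization

### 3.1. Definitions and upper bounds

We recall the dual of [13]. For $U\in\mathbb R^{m\times p}$, put
$$L(x,U)=Cx+U^T(b-Ax),\qquad G(U)=\operatorname{Eff}[L(\mathbb R^n_+,U);K].$$
The set $G(U)$ is nonempty exactly when $U$ belongs to
$$\mathcal U=\{U:\ (C-U^TA)\mathbb R^n_+\cap-K=\{0\}\}.$$
For $U\in\mathcal U$, Lemma 2.1 and Proposition 3.1 of [13] give
$$\mathcal P\subset G(U)+K=U^Tb+(C-U^TA)\mathbb R^n_++K.\tag{5}$$

**Definition 3.1.** A *dual solution* is a finite set $\mathcal V\subset\mathcal U$ with
$$\mathcal P=\bigcap_{U\in\mathcal V}(G(U)+K).$$

Our second notion does not refer to any particular construction. For $p=1$, a feasible point $\bar x$ is optimal for the objective $c$, with value $\bar y$, if and only if
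$$c^T\bar x=\bar y,\qquad A^Tu\le c,\qquad b^Tu=\bar y$$
is solvable in $u$. This system is linear in $(c,u)$. We keep only that feature.

**Definition 3.2.** For a solution $S$, let
$$\mathcal C(S)=\{\tilde C\in\mathbb R^{p\times n}:\ \tilde Cx=Cx\text{ for }x\in S_0\cup S_1,\ \ \tilde C(\mathcal X)\subset\mathcal P\}.$$
A *linear dual of size $s$* for $S$ is a system of $s$ linear inequalities and any number of linear equations in $(\tilde C,u)$ that is solvable in $u$ if and only if $\tilde C\in\mathcal C(S)$.

Thus $\mathcal C(S)$ consists of the objective matrices for which $S$ is a solution with the given values. The vector $u$ may have any dimension, and the coefficients may depend in any way on $A,b,C$ and $S$. The set $\mathcal U$ need not be convex, so the dual of [13] has to be treated separately.

**Proposition 3.3.** *There is a dual solution with at most $F$ elements. Every solution has a linear dual of size $(n+1)F$.*

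**Proof.** For each facet, choose $v_\phi$ with $A^Tv_\phi\le C^T\gamma_\phi$ and $b^Tv_\phi=\beta_\phi$. Since $\mathcal P$ has a vertex, there are a strictly positive $\gamma_0$ and a vector $v_0$ with $A^Tv_0\le C^T\gamma_0$. Choose $U_\phi$ with $U_\phi\gamma_\phi=v_\phi$. If $\gamma_0$ is not parallel to $\gamma_\phi$, require also $U_\phi\gamma_0=v_0$.

In either case $\gamma_0^T(C-U_\phi^TA)\ge0$, so $U_\phi\in\mathcal U$. By (5), the set $G(U_\phi)+K$ satisfies the inequality of facet $\phi$. Hence the $U_\phi$ form a dual solution.

For a linear dual, add to the equations $\tilde Cx=Cx$, $x\in S_0\cup S_1$, the inequalities
$$A^Tu_\phi\le\tilde C^T\gamma_\phi,\qquad b^Tu_\phi\ge\beta_\phi\qquad(\phi\in[F]).\qquad\square$$

### 3.2. Nondegenerate right-hand sides

We call $b$ *nondegenerate* if every vertex of $\mathcal X$ has $m$ positive components. If $A$ has rank $m$, this holds outside a finite union of hyperplanes. It always fails for $b=0$. In the nondegenerate case, the basis multipliers of the multiobjective simplex method [10] give bounds that do not involve $F$.

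**Proposition 3.4.** *If $b$ is nondegenerate, there is a dual solution with at most $N$ elements, and every solution has a linear dual of size at most $Nn(n+p)$.*

**Proof.** Let $S$ be a solution and $y$ a vertex of $\mathcal P$. Then $y=Cx$ for some $x\in S_0$. Choose a vertex $x^y$ of the smallest face of $\mathcal X$ containing $x$. Since $x$ is in the relative interior of that face and $y$ is extreme in $\mathcal P$, every $\tilde C\in\mathcal C(S)$ satisfies $\tilde Cx^y=y$. In particular, $Cx^y=y$.

Let $B$ be the basis of $x^y$. For $j\notin B$, let $\delta^j\in\ker A$ have $j$-th component 1 and all other nonbasic components 0. By nondegeneracy, these vectors generate $\operatorname{cone}(\mathcal X-x^y)$. Put $U_y^T=C_BA_B^{-1}$. Then $U_y^Tb=y$, and the columns of $C-U_y^TA$ are the vectors $C\delta^j$ and zero. Hence
$$\Gamma_y:=(C-U_y^TA)\mathbb R^n_++K=\operatorname{cone}(\mathcal P-y).$$
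This cone is pointed and contains $K$, so $U_y\in\mathcal U$. Every facet of $\mathcal P$ contains a vertex, so $\mathcal P=\bigcap_y(y+\Gamma_y)$. This proves the first assertion.

It also follows that $\tilde C\in\mathcal C(S)$ if and only if $\tilde C$ agrees with $C$ on $S_0\cup S_1$ and
$$\tilde Cx^y=y,\qquad \tilde C\delta^j\in\Gamma_y$$
for every vertex $y$ and each of its directions $\delta^j$. Each of these at most $Nn$ inclusions is expressed by equations in $n+p$ nonnegative variables. □

### 3.3. Lower bounds

We now show that, whatever the upper image is, Proposition 3.3 is essentially optimal for one of its formulations.

**Theorem 3.5.** *Let (P) satisfy the standing assumptions with $F\ge16$, and put $g=\lceil\log\log F\rceil$. There is a rational problem $(A',b',C')$ with the same upper image, with $b'=0$ if $b=0$, and with encoding length bounded by a universal polynomial in $\ell$, such that:*

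*(i) Every dual solution has at least $F/p$ elements.*

*(ii) There is a solution with $N$ elements for which the size $s$ of every linear dual satisfies*
$$s+1\ \ge\ \frac1{8g}\,F^{\,1-\log(4g)/g}=F^{1-o(1)}.$$

Here $p$ is arbitrary, and the term $o(1)$ depends only on $F$. The proof rests on three lemmas.

A *labelling* is a sequence of rational affine functions $f_l(\gamma,z_1,\dots,z_{l-1})$, $l\in[k]$. It assigns to facet $\phi$ the label $z^\phi\in\{0,1\}^k$ defined recursively by
$$z^\phi_l=\begin{cases}1&\text{if }f_l(\gamma_\phi,z^\phi_{<l})>0,\\0&\text{if }f_l(\gamma_\phi,z^\phi_{<l})<0,\end{cases}$$
where $z_{<l}=(z_1,\dots,z_{l-1})$. We require that none of these function values is zero. Since $e^T\gamma_\phi=1$, we may multiply the constant terms by $e^T\gamma$ and assume that each $f_l$ is linear.

**Lemma 3.6.** *The facets have binary codes of a common length $\ell^{O(1)}$ from which their normals can be computed in polynomial time. For every Boolean circuit acting on these codes, there is a labelling whose labels contain the values of all its gates. The labelling can be written down in time polynomial in $\ell$ and the size of the circuit.*

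**Proof.** By [22], Theorem 10.2, there is a polynomial $D=D(\ell)$ such that every component $\alpha\in[0,1]$ of every $\gamma_\phi$ has denominator at most $2^D$. For each component, define bits $\zeta_0,\dots,\zeta_{2D+2}$ by the functions
$$2^j\alpha-\sum_{i<j}2^{j-i}\zeta_i-1+2^{-D-1}\qquad(0\le j\le 2D+2).$$
Without its last term, such an expression is either nonnegative or at most $-2^{-D}$. Hence the value zero does not occur, and induction gives
$$\sum_{i\le j}2^{j-i}\zeta_i=\lfloor2^j\alpha\rfloor.$$
These bits form the code. They determine $\alpha$, which can be recovered by continued fractions ([22], Chapter 6).

Finally, every Boolean gate can be built from NAND gates. The NAND of two earlier bits $z_i,z_j$ is given by the function $\frac32-z_i-z_j$. □

The next lemma attaches the labels to the cone $\mathcal D$. It combines Balas's disjunctive construction [3] with the familiar simulation of circuits by linear inequalities; see [24]. The disjunctions are imposed side by side rather than nested, which keeps the size polynomial. This is enough because $d_\phi$ spans an extreme ray.

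**Lemma 3.7.** *Given a labelling, one can construct in polynomial time matrices $R,\tilde R$ such that the cone*
$$\mathcal T=\{(d,z)\in\mathbb R^{p+1}\times\mathbb R^k:\ \exists u:\ R(d,z)+\tilde Ru\ge0\}$$
*has the following properties:*

*(a) $\mathcal T\subset\mathcal D\times\mathbb R^k$, and $(d_\phi,z^\phi)\in\mathcal T$ for all $\phi$.*

*(b) For each $\phi$ there is $\tau_\phi>0$ such that all $(d,z)\in\mathcal T$, $d=(\gamma,\beta)$, satisfy*
$$\tau_\phi\,\|z-\sigma(d)z^\phi\|_1\le\gamma^Ty_\phi-\beta.\tag{6}$$

**Proof.** Let $(d,z)\in\mathcal T$ mean that, for each $l\in[k]$ separately, there are $d^i=(\gamma^i,\beta^i)\in\mathcal D$ and $z^i\in\mathbb R^{l-1}$, $i=0,1$, with
$$\begin{gathered}d=d^0+d^1,\qquad z_{<l}=z^0+z^1,\qquad 0\le z^i\le\sigma(d^i)e,\\ f_l(\gamma^0,z^0)\le0\le f_l(\gamma^1,z^1),\qquad z_l=\sigma(d^1).\end{gathered}\tag{7}$$
By (3), this is a homogeneous linear system of polynomial size. It implies $d\in\mathcal D$ and $0\le z\le\sigma(d)e$. To satisfy (7) for $(d_\phi,z^\phi)$, put $(d_\phi,z^\phi_{<l})$ into the summand with index $i=z^\phi_l$ and zero into the other. This proves (a).

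Suppose $(d_\phi,z)\in\mathcal T$. We show by induction that $z=z^\phi$. Assume $z_{<l}=z^\phi_{<l}$ and consider (7). Both $d^0$ and $d^1$ are tight at $y_\phi$. By (4),
$$d^1=\theta d_\phi,\qquad d^0=(1-\theta)d_\phi,\qquad\text{where }\theta=z_l\in[0,1].$$
Since $z^\phi_{<l}$ is a 0/1 vector, the bounds on $z^0,z^1$ force $z^1=\theta z^\phi_{<l}$ and $z^0=(1-\theta)z^\phi_{<l}$. With $\alpha=f_l(\gamma_\phi,z^\phi_{<l})\ne0$, we obtain
$$(1-\theta)\alpha\le0\le\theta\alpha.$$
Thus $\theta=1$ if $\alpha>0$, and $\theta=0$ if $\alpha<0$. This completes the induction.

The right-hand side of (6) is nonnegative on $\mathcal T$. If it vanishes, (4) gives $d=\sigma(d)d_\phi$, and then $z=\sigma(d)z^\phi$. Indeed, for $\sigma(d)>0$ this follows by scaling, and for $\sigma(d)=0$ it follows from $0\le z\le\sigma(d)e$. So some $\tau_\phi>0$ satisfies (6) on a finite set of generators of $\mathcal T$. The triangle inequality extends (6) to all of $\mathcal T$. □

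We now define the new problem. It has nonnegative variables $y^+,y^-\in\mathbb R^p$, $\xi,\bar\xi\in\mathbb R^k$, $\tau,\rho\in\mathbb R$, and a nonnegative vector $\mu$ indexed by the rows of $R$. We collect them in $x'$. The objective is $C'x'=y:=y^+-y^-$. The equations $A'x'=b'$ are
$$\xi+\bar\xi=\tau e,\qquad\tilde R^T\mu=0,\qquad\rho=1,\tag{8}$$
$$\bigl(y-(e^T\xi)e,\ -\rho,\ \xi-\bar\xi\bigr)-R^T\mu=0.\tag{9}$$
If $b=0$, we omit the equation $\rho=1$, so that $b'=0$. In that case $\mathcal P$ is a cone and all $\beta_\phi$ vanish. Thus $\rho\beta_\phi=\beta_\phi$ in both cases. We denote the feasible set by $\mathcal X'$.

By Farkas' lemma, $\mathcal T^*=\{R^T\mu:\mu\ge0,\ \tilde R^T\mu=0\}$. Hence a suitable $\mu$ exists if and only if
$$\gamma^Ty-\rho\beta\ \ge\ z^T\bar\xi+(\sigma(d)e-z)^T\xi\qquad\text{for all }(d,z)\in\mathcal T.\tag{10}$$

**Lemma 3.8.** *For every labelling, the problem $(A',b',C')$ has the following properties.*

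*(a) $C'(\mathcal X')=\mathcal P$. There is a solution $S'$ with $N$ elements, all of which have $\xi=\bar\xi=0$ and $\tau=0$.*

*(b) If $A'^Tv\le C'^T\gamma_\phi$ and $b'^Tv\ge\beta_\phi$, then the part of $v$ belonging to the last $k$ equations of (9) equals $z^\phi$.*

*(c) For $q_0\in\mathbb R$ and $q\in\mathbb R^k$ with $\|q\|_\infty\le1$, define*
$$C_qx'=y+(q_0\tau+q^T\xi)e.$$
*There are points $x^\phi\in\mathcal X'$, independent of $(q_0,q)$, with*
$$\gamma_\phi^TC_qx^\phi-\beta_\phi=\tau_\phi\,(q_0+q^Tz^\phi).\tag{11}$$
*Moreover, $C_q\in\mathcal C(S')$ if and only if $q_0+q^Tz^\phi\ge0$ for all $\phi$.*

**Proof.** (a) Insert $(d_\phi,z^\phi)$ into (10). Since $0\le\xi\le\tau e$, every $x'\in\mathcal X'$ satisfies
$$\gamma_\phi^Ty-\beta_\phi\ge\|\xi-\tau z^\phi\|_1.\tag{12}$$
Hence $C'(\mathcal X')\subset\mathcal P$. Now set $\xi=\bar\xi=0$ and $\tau=0$. Then (10) holds for every $y\in\mathcal P$ with $\rho=1$, and for every $y\in0^+\mathcal P$ with $\rho=0$. This gives the reverse inclusion, and it gives the required preimages of the vertices and extreme directions.

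(b) Replace the right-hand side of the last $k$ equations of (9) by a vector $\eta$ with $\|\eta\|_\infty\le\tau_\phi$. Take
$$y=y_\phi+(\eta^Tz^\phi)e,\qquad\rho=1,\qquad\xi=\bar\xi=0,\qquad\tau=0.$$
By (6), all $(d,z)\in\mathcal T$ satisfy
$$\gamma^Ty-\beta-\eta^Tz=(\gamma^Ty_\phi-\beta)-\eta^T(z-\sigma(d)z^\phi)\ge0.$$
So $(y,-1,-\eta)\in\mathcal T^*$, and these values extend to a nonnegative solution of the perturbed equations. Let $\hat v$ be the part of $v$ in question. Weak duality gives
$$\beta_\phi+\eta^Tz^\phi=\gamma_\phi^Ty\ \ge\ b'^Tv+\eta^T\hat v\ \ge\ \beta_\phi+\eta^T\hat v.$$
This holds for all $\eta$ near zero, so $\hat v=z^\phi$.

(c) Take $y=y_\phi$, $\rho=1$, $\tau=\tau_\phi$, $\xi=\tau_\phi z^\phi$ and $\bar\xi=\tau_\phi(e-z^\phi)$. The right-hand side of (10) is then at most $\tau_\phi\|z-\sigma(d)z^\phi\|_1$. By (6), these values extend to a point $x^\phi\in\mathcal X'$. It satisfies (11), which also proves the "only if" part.

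Conversely, let all numbers $q_0+q^Tz^\phi$ be nonnegative. By (12), every $x'\in\mathcal X'$ satisfies
$$\gamma_\phi^TC_qx'-\beta_\phi\ge\|\xi-\tau z^\phi\|_1+q^T(\xi-\tau z^\phi)+\tau(q_0+q^Tz^\phi)\ge0.$$
Thus $C_q(\mathcal X')\subset\mathcal P$. By (a), $C_q$ agrees with $C'$ on $S'$. □

**Proof of Theorem 3.5.** We first choose two functions of the facet codes of Lemma 3.6. The codes are distinct, so $\log F\le\ell^{O(1)}$.

Regard the codes as integers. Let $Q$ be a prime of polynomial encoding length that exceeds all codes and $F^{p+1}$. Take a uniformly random polynomial of degree at most $p$ over $\mathbb Z/Q\mathbb Z$, and let $\chi(\phi)\in\{0,\dots,Q-1\}$ be its value at the code of $\phi$. Any $p+1$ of these values are independent and uniform.

For each set of $p+1$ facets, fix a nontrivial real relation $\sum\alpha_\phi\gamma_\phi=0$. The probability that also $\sum\alpha_\phi\chi(\phi)=0$ is at most $1/Q$. There are fewer than $Q$ such sets, so we can fix $\chi$ such that
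$$\text{no linear function of }\gamma_\phi\text{ equals }\chi(\phi)\text{ for }p+1\text{ different facets.}\tag{13}$$

Next put $w=2^g$ and $h=\lceil(\log F)/g\rceil$, so that $w^h\ge F$. Apply to the codes a uniformly random linear map over $\mathbb Z/2\mathbb Z$ with values in $\{0,1\}^{gh}\cong[w]^h$. The expected number of colliding pairs is $\binom F2/w^h<F/2$. We can therefore fix such a map $\phi\mapsto a(\phi)\in[w]^h$ with at least $F/2$ different values.

Both $w$ and $h$ are $O(\log F)$. So a circuit of size $\ell^{O(1)}$ computes

- the binary digits of $\chi(\phi)$,
- the indicators of the events $a_i(\phi)=j$, for $i\in[h]$ and $j\in[w]$,
- all products of two of these indicators.

Take the corresponding labelling, and let $(A',b',C')$ be the problem (8), (9). It has polynomial encoding length and upper image $\mathcal P$.

(i) Let $\mathcal V$ be a dual solution of this problem. For each $\phi$, the point $y_\phi$ lies on the boundary of $G(U)+K$ for some $U\in\mathcal V$. Assign $\phi$ to this $U$. A supporting inequality of $G(U)+K$ at $y_\phi$ is valid for $\mathcal P$. By (4), it is a positive multiple of $\gamma_\phi^Ty\ge\beta_\phi$.

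By (5), the vector $v=U\gamma_\phi$ therefore satisfies the hypotheses of Lemma 3.8(b). On the facets assigned to $U$, the label $z^\phi$ is thus a linear function of $\gamma_\phi$. So is $\chi(\phi)$, being a linear function of $z^\phi$. By (13), at most $p$ facets are assigned to $U$.

(ii) Let $T$ be a tuple as in Section 2.3. By the choice of the labels, $(1-|a(\phi)\cap T|)^2$ is an affine function of $z^\phi$. After multiplication by a small $\varepsilon>0$, it has the form $q_0+q^Tz^\phi$ with $\|q\|_\infty\le1$. Lemma 3.8(c) gives a matrix $C_T\in\mathcal C(S')$ with
$$\gamma_\phi^TC_Tx^\phi-\beta_\phi=\varepsilon\tau_\phi\,(1-|a(\phi)\cap T|)^2.\tag{14}$$

Consider a linear dual of size $s$ for $S'$. We apply the factorization argument of Yannakakis [24], as used for unique disjointness by Fiorini et al. [11]. For each $T$, choose a point $(C_T,u_T)$ satisfying the system. Let $\pi_1(T),\dots,\pi_s(T)\ge0$ be its slacks, and put $\pi_0(T)=1$.

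The affine function $(\tilde C,u)\mapsto\gamma_\phi^T\tilde Cx^\phi-\beta_\phi$ is nonnegative on the solution set of the system. By the affine form of Farkas' lemma and (14), there are numbers $\alpha_j(\phi)\ge0$ with
$$\varepsilon\tau_\phi\,(1-|a(\phi)\cap T|)^2=\sum_{j=0}^s\alpha_j(\phi)\,\pi_j(T).$$
Consider the $s+1$ rectangles
$$\{a(\phi):\alpha_j(\phi)>0\}\times\{T:\pi_j(T)>0\}.$$
None of them contains a pair with $|a\cap T|=1$. Together they cover all pairs in $\Omega$ whose word has the form $a(\phi)$. There are at least $(F/2)w^{-h}|\Omega|$ such pairs. Lemma 2.1 yields
$$s+1\ge\frac F{2(4g)^h}.$$
Since $h\le1+(\log F)/g$, this is the asserted bound. □

**Remark 3.9.** One might instead ask for multipliers whose sets $G(U)$ cover $\operatorname{Eff}[\mathcal P;K]$. If $\gamma_\phi$ is strictly positive, then $y_\phi$ is efficient. Moreover, every point of $G(U)$ lies on the boundary of $G(U)+K$. So (i) also holds for such coverings, with $F$ replaced by the number of facets with strictly positive normal.

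### 3.4. A fixed number of objectives

It remains to find short problems with few vertices and many facets. We use a Klee–Minty cube [17] built from reflections, as in Kaibel/Pashkovich [16]. The resulting polygons are placed in complementary planes, a construction dual to the products of polygons familiar from convex hull computations [2].

**Lemma 3.10.** *Let $p\ge2$, $r=\lfloor p/2\rfloor$, $\kappa\ge2$ and $M=2^\kappa$. In time polynomial in $p$ and $\kappa$, one can construct a problem satisfying the standing assumptions that has $N\in\{rM,rM+1\}$ and at least $(M-1)^r$ facets with strictly positive normal. If $p$ is odd, then $b=0$.*

**Proof.** Put $t_0=1$ and consider the polytope
$$Z=\{t\in\mathbb R^\kappa:\ t_{l-1}\le t_l\le2^l+1-t_{l-1}\ \ (l\in[\kappa])\}.$$
Induction gives $1\le t_l\le2^l$, so the two bounds on $t_l$ never coincide. The vertices are therefore obtained by making exactly one bound tight for each $l$. At these vertices, $t_\kappa$ runs through $[M]$, and
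$$t_l^2-t_{l-1}^2=(2^l+1)(t_l-t_{l-1}).$$
Hence $t_\kappa^2$ agrees on the vertices with an affine function of $t$. It follows that
$$\Pi=\operatorname{conv}\{(i^2,(M+1-i)^2):\ i\in[M]\}$$
is an affine image of $Z$.

Let $p=2r$. Take variables $\lambda_j\ge0$ and $t^j\in\lambda_jZ$ for $j\in[r]$, with $\sum_j\lambda_j=1$. Let the $j$-th pair of objectives be the corresponding point of $\lambda_j\Pi$. With slack variables, this problem has the form (P). Its upper image is generated by $K$ and $r$ copies of $\Pi$ in complementary coordinate planes. Each of their $rM$ vertices is a vertex of $\mathcal P$: use a positive weight that exposes it in its own plane and is large in the other planes.

For $i\in[M-1]$, the weight $(2(M-i)+1,\ 2i+1)$ attains its positive minimum on $\Pi$ at the vertices numbered $i$ and $i+1$. Scale it to a vector $\gamma(i)$ with minimum 1. For every $(i_1,\dots,i_r)\in[M-1]^r$, the inequality
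$$\sum_{j=1}^r\gamma(i_j)^T(y_{2j-1},y_{2j})\ge1\tag{15}$$
is valid and is tight at $2r$ linearly independent vertices. It therefore defines a facet.

For $p=2r+1$, omit the equation $\sum_j\lambda_j=1$ and add the objective $y_p=-\sum_j\lambda_j$. Then $b=0$. The upper image is a cone, and it is pointed because $e$ is positive on all its generators. Its extreme directions outside $K$ are the $rM$ vectors $(y,-1)$, where $y$ is one of the previous vertices. Replacing the right-hand side of (15) by $-y_p$ gives the required facets. □

To include duals that are neither linear nor of the form in [13], we use the following notion. A *certificate system* is a nondeterministic algorithm that receives arbitrary rational data $(A,b,C)$ with $p$ objectives and a pair $S$ of finite lists. It has an accepting run if and only if $S$ is a solution in the sense of (1). We measure its running time in terms of the number $N$ of listed elements and a bound $\ell$ on the encoding length of the data and of each element.

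The *nondeterministic strong exponential time hypothesis* (NSETH) of Carmosino et al. [8] is the following unproved assertion. For every $\delta>0$ there is a clause width such that unsatisfiability of CNF formulas of that width in $\nu$ variables cannot be verified nondeterministically in time $O(2^{(1-\delta)\nu})$.

The next theorem collects the results for fixed $p$. Only its last part is conditional.

**Theorem 3.11. Size of duals in linear vector optimization.**
*Fix $p\ge2$ and put $r=\lfloor p/2\rfloor$.*

*(i) Under the standing assumptions, there is a dual solution with $O(N^r)$ elements, and every solution has a linear dual of size $O(nN^r)$. If $b$ is nondegenerate, these bounds can be replaced by $N$ and $Nn(n+p)$.*

*(ii) For infinitely many $N$, there is a problem satisfying the standing assumptions with $\ell\le(\log N)^{O(1)}$ for which every dual solution has $\Omega(N^r)$ elements. It has a solution with $N$ elements whose linear duals all have size at least $N^{r-o(1)}$. If $p$ is odd, one can take $b=0$.*

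*(iii) If $p\ge4$ and NSETH holds, then no certificate system runs in time $N^{r-\varepsilon}\ell^{O(1)}$ for any $\varepsilon>0$.*

**Proof.** Part (i) follows from (2) and Propositions 3.3 and 3.4. For (ii), apply Theorem 3.5 to the problems of Lemma 3.10 and let $\kappa\to\infty$.

For (iii), suppose that such a system exists. We may assume $\varepsilon\le1$. Let $\Psi$ be a CNF formula of fixed width in $\nu$ variables. Take the problem of Lemma 3.10 with $\kappa=\lceil\nu/r\rceil+1$, so that $N=O(2^{\nu/r})$.

Build a circuit of polynomial size that acts on the code of a facet as follows. It recovers the normal $\gamma$ and looks for $i_1,\dots,i_r\in[M-1]$ such that the components of $\gamma$ satisfy
$$\frac{\gamma_{2j}}{\gamma_{2j-1}+\gamma_{2j}}=\frac{2i_j+1}{2M+2}\qquad(j\in[r]).$$
If there are none, it outputs 0. Otherwise it reads a truth assignment from the last $\kappa-1$ binary digits of each $i_j$ and outputs the value of $\Psi$. By (15), every assignment comes from some facet. Hence the output is 0 on all facets if and only if $\Psi$ is unsatisfiable.

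Form the problem (8), (9) for the labelling given by Lemma 3.6. Put $q_0=0$, and let $q$ have entry $-1$ at the output bit and zeros elsewhere. By Lemma 3.8(c), $S'$ is a solution of $(A',b',C_q)$ if and only if $\Psi$ is unsatisfiable.

These data can be constructed in time $\nu^{O(1)}$. The generators of $\mathcal P$ are known explicitly, so each element of $S'$ is found by one linear program of polynomial size. The certificate system thus verifies unsatisfiability in total time
$$(N+N^{r-\varepsilon})\,\nu^{O(1)}=2^{(1-\varepsilon/r)\nu}\,\nu^{O(1)}.$$
The saving $\varepsilon/r$ does not depend on the clause width, which contradicts NSETH. □

By (i) and (ii), dual solutions and linear duals of size $N\ell^{O(1)}$ exist for all problems under the standing assumptions exactly when $p\le3$. The exponent in (iii) is attained by computing the facets of the listed polyhedron with Chazelle's algorithm [9] and solving one scalar program for each facet.

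## 4. Examples

### 4.1. Many objectives

Let $p=2r$. Place the four points
$$(1,16),\quad(4,9),\quad(9,4),\quad(16,1)$$
in each of $r$ complementary coordinate planes. Let $C$ have these $2p$ points as columns, and put $A=e^T$ and $b=1$. The upper image is that of Lemma 3.10 with $\kappa=2$. Thus $N=2p$ and $F\ge3^{p/2}$.

The right-hand side is nondegenerate, and the $2p$ multipliers $U$ for which $U^T$ is a column of $C$ form a dual solution. Here the set-valued dual of [13] is exponentially more economical than one scalar dual per facet.

By Theorem 3.5, the same upper image has another formulation of encoding length $p^{O(1)}$ that needs at least $3^{p/2}/p$ multipliers. That formulation has a solution with $2p$ elements for which every linear dual has size at least $3^{(1-o(1))p/2}$.

### 4.2. Many facets and a trivial linear dual

Consider the problem of Lemma 3.10 itself, for fixed even $p$. Its feasible set is a polytope with exactly $N$ vertices, and these vertices form a solution $S$. Every matrix that agrees with $C$ on $S$ agrees with it on $\mathcal X$. So equations alone form a linear dual, of size zero, although $F$ has order $N^{p/2}$. Theorem 3.5(ii) therefore does not follow from counting facets, and it cannot hold for every formulation.

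Multipliers behave differently. By (5), each set $G(U)+K$ is a translated cone with at most $n+p$ generators, so it has at most $\binom{n+p}{p-1}$ facets. Since $n=O(\log N)$, this formulation already needs $N^{p/2}/(\log N)^{O(1)}$ multipliers. The reformulation in Theorem 3.5(i) removes the logarithmic loss and remains effective when $p$ grows.
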